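\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Main Result (Informal)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\nrm}[1]{\left\| #1\right\|}
\newcommand{\A}{\mathbf{A}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\xx}{\mathbf{x}}
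\newcommand{\zero}{\mathbf{0}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{MINRES: Sharp Monotonicity Properties Beyond Negative Curvature Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Roosta proved that the iterates $\xx_k$ of the minimal residual method (MINRES) grow in norm, decrease the associated quadratic, and are descent directions, up to the first detection of nonpositive curvature. We determine what happens afterwards. First, we replace their hypothesis by a strictly weaker one that is necessary and sufficient for the full list of their monotonicity properties. Second, for the norm of the iterates we remove the hypothesis altogether. For every symmetric matrix and all $j<k$, we prove that $\nrm{\xx_k}\ge c\nrm{\xx_j}$, where $c$ is the positive root of $c=\tanh(c/\theta)$ and $\theta<1$ is the ratio of the squared residual norms at the two iterations. This constant is optimal for every $\theta$, and it exceeds $0.9993$ once the residual has been halved. We also characterize the residual histories that force $\nrm{\xx_k}\ge\nrm{\xx_j}$, show that the part of the iterate orthogonal to the residual is always monotone in norm, and obtain a sharp inequality implying that no vector improves both the norm and the residual of an iterate by more than a factor of $\sqrt2$. None of these bounds depends on the dimension, the inertia, or the condition number.
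\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\A\in\real^{d\times d}$ be symmetric, with no assumption on its rank or on the signs of its eigenvalues, and let $\bb\in\real^d$ be nonzero. The MINRES method of Paige and Saunders \cite{PS} approaches the problem
\begin{align}
\label{eq:ls}
\min_{\xx\in\real^d}\nrm{\A\xx-\bb}^2
\end{align}
by minimizing over a growing sequence of Krylov subspaces. Its residual norms are therefore monotone. When $\A$ is a Hessian and $-\bb$ is a gradient, other quantities matter as much as the residual. Line-search methods need $\ip{\bb,\xx_k}>0$. Trust-region methods in the style of Steihaug \cite{Ste} need $\nrm{\xx_k}$ to increase and the quadratic
\begin{align*}
m(\xx)\triangleq\tfrac12\ip{\xx,\A\xx}-\ip{\bb,\xx}
\end{align*}
to decrease along the iterates.

For positive definite $\A$, these properties were proved by Fong and Saunders \cite{FS} through the conjugate residual method (CR). Dahito and Orban \cite{DO} then adapted CR to nonconvex optimization by adding curvature tests. Liu and Roosta \cite{LR} treated general symmetric matrices. They showed that a MINRES residual reveals nonpositive curvature (NPC) as soon as the Krylov subspace contains any, and that the monotonicity properties hold until this first happens. Their theorem underlies a number of recent Newton-type methods, e.g., \cite{RMO,SR,ZLOM}.

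Much less is known past the first detection, although MINRES was designed for indefinite systems and the detection may come at the very first iteration. The quantity $\nrm{\A\xx_k}$ remains monotone \cite{CPS}, and the final iterate of a singular problem is well understood \cite{CPS,LLR,LMR}. As for $\nrm{\xx_k}$, Fong and Saunders \cite{FS} gave an indefinite example in which it decreases, and yet they found it to be approximately monotone in experiments. To our knowledge, no theorem has quantified this observation.

In this paper, we find the exact range of validity of the monotonicity theorem of \cite{LR}, and we give sharp substitutes for the monotonicity of the norm that hold at every iteration of every symmetric problem. The proofs encode a run of MINRES by one piecewise linear function of the squared residual norm. Absence of NPC means that this function is convex. The monotonicity theorem needs it only to be decreasing. The unconditional results are integral inequalities that hold whatever its shape.

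After fixing notation and summarizing the results, we collect the required facts about MINRES in Section~\ref{sec:review}. Section~\ref{sec:main} contains the analysis, Section~\ref{sec:examples} gives two worked examples, and Section~\ref{sec:conclusion} concludes. Three technical lemmas are proved in Appendix~\ref{sec:appendix}.

\subsubsection*{Notation and definitions}
We largely keep the notation of \cite{LR}. The Euclidean and Frobenius norms are $\nrm{\cdot}$ and $\nrm{\cdot}_F$, the pseudo-inverse of $\A$ is $\A^\dagger$, the coordinate vectors are $\ee_i$, and $t_+=\max\{t,0\}$. We write $\K_k=\Span\{\bb,\A\bb,\dots,\A^{k-1}\bb\}$. The grade $g$ of $\bb$ with respect to $\A$ is the largest dimension that these subspaces reach. Arithmetic is exact, $\xx_0=\zero$, and
\begin{align*}
\rr_k\triangleq\bb-\A\xx_k,\qquad \rho_k\triangleq\nrm{\rr_k}^2,\qquad a_k\triangleq\ip{\rr_k,\A\rr_k}.
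\end{align*}
We set $\bar g=g$ if $\bb\in\range(\A)$ and $\bar g=g-1$ otherwise. In the second case MINRES ends with $\xx_g=\xx_{g-1}$ \cite{CPS,LR}, so the range $k\le\bar g$ always covers all the iterates.

\begin{definition}[NPC detection \cite{LR}]
NPC is \emph{detected at iteration $k$} if $a_{k-1}\le0$.
\end{definition}

\begin{definition}[The constant $c(\theta)$]
\label{def:c}
For $0<\theta<1$, let $c(\theta)$ be the unique positive solution of
\begin{align*}
c=\tanh(c/\theta),
\end{align*}
and let $c(0)=1$.
\end{definition}

The equation can be written as $1/\theta=\artanh(c)/c=1+c^2/3+c^4/5+\cdots$. Hence $c(\theta)$ is well defined, continuous and strictly decreasing on $[0,1)$.

\subsubsection*{Contributions}
\begin{informal}
For any symmetric $\A$, the MINRES iterates have the following properties.
\begin{enumerate}[label=\textbf{\upshape Property (\Roman*)},wide]
\item The monotonicity properties of \cite{LR} all hold up to a given iteration if and only if the update directions so far have positive curvature (Theorem~\ref{thm:range}). This can be the case even if NPC is detected at every iteration but the first (Proposition~\ref{prop:compare}).
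\end{enumerate}
Moreover, with no curvature assumption, the following hold whenever $j<k$ and $\xx_j\ne\xx_k$.
\begin{enumerate}[label=\textbf{\upshape Property (\Roman*)},wide,start=2]
\item $\nrm{\xx_k}\ge c(\rho_k/\rho_j)\nrm{\xx_j}$, and the function $c$ cannot be increased at any point (Theorem~\ref{thm:tanh}).
\item $\nrm{\xx_k}\ge\nrm{\xx_j}$ under an explicit condition on $\rho_0,\dots,\rho_k$. Every strictly decreasing history that violates the condition admits a counterexample (Theorem~\ref{thm:history}).
\item The component of $\xx_k$ orthogonal to $\rr_k$ is strictly longer than the component of $\xx_j$ orthogonal to $\rr_j$ (Theorem~\ref{thm:refined}).
\item If $\rr_k\ne\zero$, every $\xx\in\real^d$ satisfies the sharp inequality $\nrm{\xx}^2/\nrm{\xx_k}^2+\nrm{\bb-\A\xx}^2/\nrm{\rr_k}^2\ge1$ (Theorem~\ref{thm:ellipse}).
\end{enumerate}
\end{informal}

\begin{remark}
The loss in Property (II) is very small unless MINRES is close to stagnation. Definition~\ref{def:c} gives
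\begin{align*}
1-c(\theta)\sim2e^{-2/\theta}\quad(\theta\to0),\qquad c(\theta)\sim\sqrt{3(1-\theta)}\quad(\theta\to1).
\end{align*}
If $\nrm{\rr_k}\le\nrm{\rr_j}/2$, then $\nrm{\xx_k}\ge0.9993\nrm{\xx_j}$. If $\nrm{\rr_k}\le\nrm{\rr_j}/10$, then $\nrm{\xx_k}\ge(1-10^{-86})\nrm{\xx_j}$. This accounts for the approximate monotonicity seen in \cite{FS}.
\end{remark}

\section{MINRES: Review}
\label{sec:review}
We need only a few standard facts; see \cite{CPS,LR,PS} for the implementation. For $k\le\bar g$, the matrix $\A$ is injective on $\K_k$. Indeed, $\A\bb,\dots,\A^k\bb$ are linearly independent when $k<g$, and $\K_g\subseteq\range(\A)$ when $\bb\in\range(\A)$. Thus
\begin{align*}
\xx_k=\argmin_{\xx\in\K_k}\nrm{\bb-\A\xx}
\end{align*}
is unique. It is characterized by $\xx_k\in\K_k$ and $\rr_k\perp\A\K_k$. We have $\rho_k>0$ for $k<g$, because $\bb,\dots,\A^k\bb$ are then independent.

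\subsubsection*{Lanczos process and QR decomposition}
The Lanczos process yields nested orthonormal bases $\VV_k\in\real^{d\times k}$ of $\K_k$, together with the tridiagonal matrices $\TT_k=\VV_k^\T\A\VV_k$. For $k\le\bar g$, let $\RR_k$ be the triangular factor, with positive diagonal, in the QR decomposition of $\A\VV_k$. The update directions of MINRES are the columns of
\begin{align*}
\DD_k=[\dd_1\ \cdots\ \dd_k]\triangleq\VV_k\RR_k^{-1}.
\end{align*}
By construction, the columns of $\A\DD_k$ form an orthonormal basis of $\A\K_k$.

\subsubsection*{Updates}
With $\tau_k=\ip{\bb,\A\dd_k}$, we have
\begin{align}
\label{eq:update}
\xx_k=\xx_{k-1}+\tau_k\dd_k,\qquad \tau_k^2=\rho_{k-1}-\rho_k,\qquad \nrm{\A\xx_k}^2=\ip{\bb,\A\xx_k}=\rho_0-\rho_k.
\end{align}
In particular, $\rho_j=\rho_k$ if and only if $\xx_j=\xx_k$. For $i<k$, we have $\rr_i-\rr_k\in\A\K_k$ and $\rr_i\in\K_k$, so
\begin{align}
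\label{eq:orth}
\ip{\rr_i,\rr_k}=\rho_k,\qquad\ip{\rr_i,\A\rr_k}=0,\qquad0\le i<k\le\bar g.
\end{align}
Finally, we denote the curvatures of the update directions and their partial sums by
\begin{align*}
\eta_k\triangleq\ip{\dd_k,\A\dd_k},\qquad f_k\triangleq\eta_1+\dots+\eta_k,\qquad f_0\triangleq0.
\end{align*}

\section{MINRES: Main properties}
\label{sec:main}
We first introduce the function that encodes the iteration (Section~\ref{sec:profile}). We use it to find the exact range of the monotonicity theorem (Section~\ref{sec:range}), to compare iterates with one another in general (Section~\ref{sec:norm}), and to compare them with arbitrary vectors (Section~\ref{sec:ellipse}).

\subsection{The profile of the iteration}
\label{sec:profile}
Call the pair $(\A,\bb)$ \emph{regular} if $\TT_1,\dots,\TT_g$ are all nonsingular. By Lemma~\ref{lem:shift}, any pair is a limit of regular pairs $(\A+\varepsilon\eye,\bb)$, and all the quantities above with index at most $\bar g$ converge. So identities and non-strict inequalities that depend continuously on these quantities need only be proved for regular pairs.

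Our starting point is the expansion of the iterates in the residuals. Such expansions are classical for conjugate direction methods \cite{HS}; for CR, see, e.g., the proof of \cite[Lemma~2]{LimR}.

\begin{lemma}
\label{lem:expand}
Let $(\A,\bb)$ be regular. Then $\bar g=g$, $\rho_0>\dots>\rho_g=0$, and $a_0,\dots,a_{g-1}$ are nonzero. The assignment $J\rr_i=\mathbf 1_{(0,\rho_i)}$, $0\le i<g$, defines a linear isometry $J$ from $\K_g$ into $L^2(0,\infty)$. For $1\le k\le g$,
\begin{align}
\label{eq:expand}
\xx_k=\sum_{i<k}\frac{\rho_i-\rho_k}{a_i}\,\rr_i,\qquad \dd_k=\tau_k\pp_k,\quad\text{where}\quad\pp_k\triangleq\sum_{i<k}\frac{\rr_i}{a_i}.
\end{align}
\end{lemma}
\begin{proof}
As $\K_g$ is invariant and $\TT_g$ is nonsingular, $\A\K_g=\K_g$. Hence $\bar g=g$ and $\rho_g=0$. If $\rho_{k-1}=\rho_k$, then $\rr_{k-1}=\rr_k$ is a nonzero vector in $\K_k$ with $\A\rr_{k-1}\perp\K_k$, which makes $\TT_k$ singular. So the $\rho_k$ decrease strictly.

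By \eqref{eq:orth}, the vectors $\rr_i$ and the indicator functions $\mathbf 1_{(0,\rho_i)}$ have the same Gram matrix, with entries $\min\{\rho_i,\rho_l\}$. For $0\le i<g$, these functions are linearly independent. Therefore $\rr_0,\dots,\rr_{k-1}$ is a basis of $\K_k$, and $J$ is an isometry. Again by \eqref{eq:orth}, $\TT_k$ is congruent to $\diag(a_0,\dots,a_{k-1})$, so no $a_i$ with $i<g$ vanishes. The coefficient of $\rr_i$ in $\xx_k$ is
\begin{align*}
\ip{\rr_i,\A\xx_k}/a_i=\ip{\rr_i,\bb-\rr_k}/a_i=(\rho_i-\rho_k)/a_i.
\end{align*}
Subtracting consecutive iterates gives $\tau_k\dd_k=\tau_k^2\pp_k$, and $\tau_k\ne0$.
\end{proof}

\begin{definition}[Profile]
The \emph{profile} of a regular pair is the continuous piecewise linear function
\begin{align*}
f(s)\triangleq\sum_{i<g}\frac{(\rho_i-s)_+}{a_i},\qquad s\ge0.
\end{align*}
We write $h\triangleq-f'$. Thus $f=h=0$ on $(\rho_0,\infty)$, and on $(\rho_k,\rho_{k-1})$ the function $h$ takes the value $h_k\triangleq\sum_{i<k}1/a_i$.
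\end{definition}

With $h_0=0$, we have $h_k-h_{k-1}=1/a_{k-1}$. So NPC is detected at iteration $k$ exactly when $f$ has a concave corner at $\rho_{k-1}$. From \eqref{eq:orth} and \eqref{eq:expand}, we get
\begin{align}
\label{eq:eta}
\eta_k=\tau_k^2\sum_{i<k}\frac1{a_i}=(\rho_{k-1}-\rho_k)h_k,\qquad\text{and hence}\qquad f(\rho_k)=f_k.
\end{align}
Lemma~\ref{lem:realize} shows that the corners and the nonzero jumps of the slope can be prescribed at will.

We now express the norms of the iterates through the profile. Since $2fh=-(f^2)'$, integration by parts gives
\begin{align}
\label{eq:parts}
\int_v^\infty\big(f+(s-t)h\big)^2\,ds=(v-t)f(v)^2+\int_v^\infty\big(2f^2+(s-t)^2h^2\big)\,ds,\qquad0\le t\le v.
\end{align}
We denote the value of either side at $v=t$ by $N(t)$.

\begin{lemma}
\label{lem:norm}
Let $(\A,\bb)$ be regular, let $0\le j\le k\le g$, and put
\begin{align*}
Z_{j,k}\triangleq\rho_kf_k^2+\int_{\rho_k}^{\rho_j}\big(f+(s-\rho_k)h\big)^2\,ds\ge0.
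\end{align*}
Then
\begin{subequations}
\begin{align}
\nrm{\xx_k}^2&=\rho_kf_k^2+N(\rho_k),\label{eq:norm}\\
\nrm{\xx_k}^2&=Z_{j,k}+(\rho_j-\rho_k)f_j^2+\int_{\rho_j}^\infty\big(2f^2+(s-\rho_k)^2h^2\big)\,ds,\label{eq:split}\\
\nrm{\xx_k}^2-\nrm{\xx_j}^2&=Z_{j,k}-\rho_kf_j^2+(\rho_j-\rho_k)\int_{\rho_j}^\infty(2s-\rho_j-\rho_k)h^2\,ds.\label{eq:diff}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
By \eqref{eq:expand}, for almost every $s>0$,
\begin{align}
\label{eq:Jx}
(J\xx_k)(s)=\sum_{i:\ \rho_i>\max\{s,\rho_k\}}\frac{\rho_i-\rho_k}{a_i}=
\begin{cases}
f_k,&s<\rho_k,\\
f(s)+(s-\rho_k)h(s),&s>\rho_k.
\end{cases}
\end{align}
Squaring and integrating gives \eqref{eq:norm}. The integral over $(0,\rho_j)$ is $Z_{j,k}$, and applying \eqref{eq:parts} to the rest gives \eqref{eq:split}. For \eqref{eq:diff}, subtract \eqref{eq:norm}, written for the index $j$, from \eqref{eq:split}.
\end{proof}

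The next relations do not require regularity.

\begin{lemma}
\label{lem:step}
For any symmetric $\A$ and $1\le k\le\bar g$,
\begin{subequations}
\begin{align}
\ip{\xx_i,\rr_l}&=f_i\rho_l,\qquad i,l\in\{k-1,k\},\label{eq:xr}\\
m(\xx_{k-1})-m(\xx_k)&=\tfrac12(\rho_{k-1}+\rho_k)\eta_k,\label{eq:m}\\
\ip{\bb,\xx_k-\xx_{k-1}}&=\tau_k^2f_{k-1}+\rho_{k-1}\eta_k,\label{eq:bx}\\
\ip{\xx_{k-1},\xx_k-\xx_{k-1}}&\ge\tfrac12\tau_k^2f_{k-1}^2+\rho_{k-1}f_{k-1}\eta_k.\label{eq:xd}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:shift}, we may assume that the pair is regular. Each residual in the expansion \eqref{eq:expand} of $\xx_i$ has index at most $l$, so its inner product with $\rr_l$ is $\rho_l$. This gives \eqref{eq:xr}. Then \eqref{eq:m} follows from
\begin{align*}
m(\xx_{k-1})-m(\xx_k)=\tfrac12\ip{\xx_k-\xx_{k-1},\rr_{k-1}+\rr_k}.
\end{align*}
Next, put $t=\rho_{k-1}$. We have $\ip{\bb,\pp_k}=\sum_{i<k}\rho_i/a_i=f_{k-1}+th_k$. Also, $J\pp_k$ equals $h_k$ on $(0,t)$ and $h$ on $(t,\infty)$. So \eqref{eq:Jx} yields
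\begin{align*}
\ip{\xx_{k-1},\pp_k}=tf_{k-1}h_k+\int_t^\infty\big(f+(s-t)h\big)h\,ds=tf_{k-1}h_k+\tfrac12f_{k-1}^2+\int_t^\infty(s-t)h^2\,ds.
\end{align*}
Since $\xx_k-\xx_{k-1}=\tau_k^2\pp_k$ and $\eta_k=\tau_k^2h_k$, multiplying these two formulas by $\tau_k^2$ proves \eqref{eq:bx} and \eqref{eq:xd}.
\end{proof}

\subsection{The exact range of the monotonicity properties}
\label{sec:range}
The list in the following theorem contains every conclusion of the two monotonicity theorems in \cite[Section~3.2]{LR}.

\begin{theorem}[Necessary and sufficient condition]
\label{thm:range}
Let $1\le n\le\bar g$. The condition
\begin{align}
\label{eq:cond}
\ip{\dd_k,\A\dd_k}>0,\qquad1\le k\le n,
\end{align}
is necessary and sufficient for all of the following to hold for $1\le k\le n$.
\begin{enumerate}[label=\textbf{\upshape(\alph*)}]
\item $m(\xx_{k-1}+\omega\tau_k\dd_k)$ is strictly decreasing in $\omega\in(-\infty,1]$. In particular, $m(\xx_k)<m(\xx_{k-1})$. If $\A\xx^\star=\bb$, the same is true with $\ip{\xx^\star-\xx,\A(\xx^\star-\xx)}$ in place of $m(\xx)$.
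\item $\nrm{\xx_{k-1}+\omega\tau_k\dd_k}$ is strictly increasing in $\omega\in[0,\infty)$. In particular, $\nrm{\xx_k}>\nrm{\xx_{k-1}}$.
\item $\ip{\bb,\xx_k}>\ip{\bb,\xx_{k-1}}$.
\item If $k<g$, then $\ip{\xx_k,\rr_{k-1}}>\ip{\xx_k,\rr_k}>\ip{\xx_{k-1},\rr_k}\ge0$, with equality only for $k=1$. In particular, $\ip{\bb,\xx_k}>\ip{\xx_k,\A\xx_k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:m}, $m(\xx_k)<m(\xx_{k-1})$ if and only if $\eta_k>0$. This proves necessity.

Now assume \eqref{eq:cond}. Then $0=f_0<f_1<\dots<f_n$. Also $\tau_k\ne0$, because $m(\xx_k)\ne m(\xx_{k-1})$. The function in (a) is a quadratic in $\omega$ with second derivative $\tau_k^2\eta_k>0$. By \eqref{eq:xr}, its derivative at $\omega=1$ is $-\ip{\rr_k,\xx_k-\xx_{k-1}}=-\rho_k\eta_k\le0$. This proves (a), since $\ip{\xx^\star-\xx,\A(\xx^\star-\xx)}-2m(\xx)$ is constant. Part (b) holds because $\tau_k\dd_k\ne\zero$ and $\ip{\xx_{k-1},\tau_k\dd_k}\ge0$ by \eqref{eq:xd}. Part (c) follows from \eqref{eq:bx}. Finally, by \eqref{eq:xr}, the chain in (d) reads $f_k\rho_{k-1}>f_k\rho_k>f_{k-1}\rho_k\ge0$, and $\rho_{k-1}>\rho_k>0$.
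\end{proof}

Thus the decrease of $m$ alone implies all the other properties. We next compare \eqref{eq:cond} with the hypothesis of \cite{LR}.

\begin{proposition}
\label{prop:compare}
The following statements hold.
\begin{enumerate}[label=\textbf{\upshape(\roman*)}]
\item If NPC is not detected at iterations $1,\dots,n$, where $n\le\bar g$, then \eqref{eq:cond} holds.
\item For each $d\ge2$, there is a pair with $\bar g=d$ such that $\A$ has $d-1$ negative eigenvalues, NPC is detected at each of the iterations $2,\dots,d$, and \eqref{eq:cond} holds with $n=d$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Lemma~\ref{lem:shift}, the formula $\eta_k=\tau_k^2\sum_{i<k}1/a_i$ from \eqref{eq:eta} remains true for any pair for which $a_0,\dots,a_{k-1}$ are nonzero. Here they are positive. Moreover $\tau_k\ne0$, as otherwise $a_{k-1}=\ip{\rr_{k-1},\A\rr_k}=0$.

(ii) Apply Lemma~\ref{lem:realize} with any $\rho_0>\dots>\rho_d=0$ and any $h_1>h_2>\dots>h_d>0$.
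\end{proof}

\begin{remark}
MINRES provides $\tau_k$ and $a_{k-1}$ through scalar recurrences \cite{LR}. Hence \eqref{eq:cond} can be monitored with scalar operations, by testing the sign of $\sum_{i<k}1/a_i$ in place of the sign of its last term. If $a_{k-1}$ is the first of the $a_i$ to vanish, then \eqref{eq:cond} fails at iteration $k$. Indeed, the sum in \eqref{eq:eta} then diverges along the approximation of Lemma~\ref{lem:shift}, which forces $\tau_k=0$, and so $\eta_k=0$ by \eqref{eq:m}.
\end{remark}

\begin{remark}
\label{rem:fail}
Without \eqref{eq:cond}, parts (a), (c) and (d) can fail by any amount, however fast the residual decreases. Fix $\rho_0>\rho_1>\rho_2>\rho_3=0$ and $h_1=h_3=1$ in Lemma~\ref{lem:realize}, and let $h_2\to-\infty$. By Lemma~\ref{lem:step}, the numbers $-m(\xx_1)$, $\ip{\bb,\xx_1}$ and $\ip{\xx_1,\rr_1}$ stay fixed and positive, while $-m(\xx_2)$, $\ip{\bb,\xx_2}$ and $\ip{\xx_2,\rr_2}$ tend to $-\infty$. The norm behaves quite differently, as we now show.
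\end{remark}

\subsection{Monotonicity of the norm without curvature assumptions}
\label{sec:norm}

\subsubsection*{The optimal constant}
Recall that two iterates with the same residual norm coincide. The next theorem covers all other pairs of iterates.

\begin{theorem}[Sharp near-monotonicity]
\label{thm:tanh}
Let $\A$ be any symmetric matrix, let $0\le j<k\le\bar g$, and suppose that $\theta=\nrm{\rr_k}^2/\nrm{\rr_j}^2<1$. Then
\begin{align}
\label{eq:tanh}
\nrm{\xx_k}\ge c(\theta)\nrm{\xx_j}.
\end{align}
For no $\theta\in[0,1)$ can $c(\theta)$ be replaced by a larger constant. For $\theta>0$, this is so even if $\A$ is nonsingular with exactly one negative eigenvalue and $k=j+1$ is the first iteration at which NPC is detected.
\end{theorem}
\begin{proof}
Since $c$ is continuous on $[0,1)$, it suffices to prove \eqref{eq:tanh} for regular pairs. If $\theta=0$, it is immediate from \eqref{eq:diff}. Let $0<\theta<1$, put $C=1/c(\theta)$, and scale $\bb$ so that $\rho_j=1$ and $\rho_k=\theta$. Using \eqref{eq:split} for $\xx_k$ and \eqref{eq:norm} for $\xx_j$, we obtain
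\begin{align}
\label{eq:gap}
C^2\nrm{\xx_k}^2-\nrm{\xx_j}^2=C^2Z_{j,k}+\Phi(f),
\end{align}
where
\begin{align}
\label{eq:Phi}
\Phi(y)\triangleq\big(C^2(1-\theta)-1\big)y(1)^2+\int_1^\infty\Big(2(C^2-1)y^2+\big(C^2(s-\theta)^2-(s-1)^2\big)(y')^2\Big)\,ds.
\end{align}
Lemma~\ref{lem:hardy} gives $\Phi(f)\ge0$, which proves \eqref{eq:tanh}.

We turn to optimality. For $\theta=0$, take $\A=\diag(1,1+\varepsilon)$ with $\varepsilon>0$ and $\bb=(1,1)^\T$. Then $\rho_2=0<\rho_1$, and both $\xx_1$ and $\xx_2$ tend to $\bb$ as $\varepsilon\to0$.

For $0<\theta<1$, let $Y$ be the positive, strictly decreasing and strictly convex function with $\Phi(Y)=0$ from Lemma~\ref{lem:hardy}. Given $L>1$ and $j\ge1$, choose equally spaced points $L=\rho_0>\dots>\rho_j=1$, and put $\rho_{j+1}=\theta$ and $\rho_{j+2}=0$. Let $f$ vanish on $[L,\infty)$ and interpolate linearly the values
\begin{align*}
f(\rho_i)=Y(\rho_i)-Y(L)\quad(0\le i\le j),\qquad f(\theta)=f(0)=0.
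\end{align*}
The values of $-f'$ on the successive intervals satisfy $0<h_1<\dots<h_j$ and $h_{j+1}<0=h_{j+2}$. By Lemma~\ref{lem:realize}, $f$ is the profile of a regular pair of order $j+2$ for which $a_j$ is the only negative $a_i$. So $\A$ is nonsingular with one negative eigenvalue, and NPC is first detected at $k=j+1$.

As $f$ is linear on $[\theta,1]$ and $f(\theta)=0$, we have $Z_{j,k}=0$. Hence the right-hand side of \eqref{eq:gap} is $\Phi(f)$. As $j\to\infty$, the functions $f$ and $f'$ converge in $L^\infty(1,L)$ to $Y-Y(L)$ and $Y'$, so $\Phi(f)\to\Phi((Y-Y(L))_+)$. By dominated convergence, this limit tends to $\Phi(Y)=0$ as $L\to\infty$. Meanwhile, \eqref{eq:norm} gives $\nrm{\xx_j}\ge f(1)=Y(1)-Y(L)$, which stays away from zero. Therefore $\nrm{\xx_k}/\nrm{\xx_j}$ comes arbitrarily close to $1/C=c(\theta)$.
\end{proof}

\begin{corollary}
\label{cor:solution}
If $\bb\in\range(\A)$, then $\nrm{\xx_j}\le\nrm{\A^\dagger\bb}$ for all $j\le g$.
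\end{corollary}
\begin{proof}
Here $\A$ maps $\K_g\subseteq\range(\A)$ bijectively onto itself, so $\rr_g=\zero$ and $\xx_g=\A^\dagger\bb$. Apply Theorem~\ref{thm:tanh} with $k=g$.
\end{proof}

In particular, once an iterate has left a ball centered at the origin, that ball contains no solution of $\A\xx=\bb$. This inference, familiar from truncated conjugate gradients \cite{Ste}, is thus valid for MINRES regardless of curvature.

\subsubsection*{Residual histories that force monotonicity}
Although $c(\theta)<1$ for every $\theta>0$, the earlier residual norms can certify that there is no loss at all.

\begin{theorem}[Certificate for $\nrm{\xx_k}\ge\nrm{\xx_j}$]
\label{thm:history}
Let $\A$ be any symmetric matrix, and let $0\le j<k\le\bar g$ with $\rho_k<\rho_j$. If
\begin{align}
\label{eq:history}
\rho_j\ge(1+S)\rho_k,\qquad\text{where}\qquad S\triangleq\sum_{i=1}^j\frac{\rho_{i-1}-\rho_i}{\rho_{i-1}+\rho_i-\rho_j-\rho_k},
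\end{align}
then $\nrm{\xx_k}\ge\nrm{\xx_j}$. Conversely, let $\rho_0>\dots>\rho_k\ge0$ be any numbers that violate \eqref{eq:history}. Then they are the squared residual norms of a nonsingular symmetric system of order $k+1$, with exactly one negative eigenvalue, for which $\nrm{\xx_k}<\nrm{\xx_j}$.
\end{theorem}
\begin{proof}
Put $\gamma=\rho_j-\rho_k>0$ and $w_i=\rho_{i-1}+\rho_i-\rho_j-\rho_k\ge\gamma$ for $1\le i\le j$. For a regular pair, \eqref{eq:diff} and \eqref{eq:eta} read
\begin{align}
\label{eq:discrete}
\nrm{\xx_k}^2-\nrm{\xx_j}^2=Z_{j,k}-\rho_kf_j^2+\gamma\sum_{i=1}^j\tau_i^2w_ih_i^2,\qquad f_j=\sum_{i=1}^j\tau_i^2h_i.
\end{align}
The Cauchy--Schwarz inequality gives $f_j^2\le S\sum_{i=1}^j\tau_i^2w_ih_i^2$, so
\begin{align*}
S\big(\nrm{\xx_k}^2-\nrm{\xx_j}^2\big)\ge(\gamma-\rho_kS)f_j^2.
\end{align*}
By Lemma~\ref{lem:shift}, this holds for every pair. It proves the first claim when $S>0$. When $S=0$, we have $\rho_j=\rho_0$ and $\xx_j=\zero$, so the claim is trivial.

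For the converse, $\gamma<\rho_kS$ forces $\rho_k>0$ and $j\ge1$. Put $\rho_{k+1}=0$ and, for $\varepsilon>0$, apply Lemma~\ref{lem:realize} with
\begin{align*}
h_i=1/w_i\quad(1\le i\le j),\qquad h_i=-S/\gamma+(i-j-1)\varepsilon\quad(j<i\le k+1).
\end{align*}
The difference $h_i-h_{i-1}$ is negative for $i=j+1$ and positive for all other $i$. So $\A$ is nonsingular with one negative eigenvalue. Both sums in \eqref{eq:discrete} equal $S$. As $\varepsilon\to0$, on $[\rho_k,\rho_j]$ we have $f(s)\to S(s-\rho_k)/\gamma$ and $h(s)\to-S/\gamma$ uniformly, so $Z_{j,k}\to0$. Thus $\nrm{\xx_k}^2-\nrm{\xx_j}^2\to S(\gamma-\rho_kS)<0$.
\end{proof}

\begin{remark}
Each term of $S$ is less than one. Also, $S$ is a midpoint sum on $[\rho_j,\rho_0]$ for the convex function $1/(2s-\rho_j-\rho_k)$. Hence
\begin{align*}
S\le\min\left\{j,\ \frac12\log\frac{2\rho_0-\rho_j-\rho_k}{\rho_j-\rho_k}\right\},
\end{align*}
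which gives sufficient conditions that do not require storing the residual history.
\end{remark}

\subsubsection*{A quantity that is always monotone}
Define
\begin{align*}
\xx_k^\natural\triangleq\xx_k-\frac{\ip{\rr_k,\xx_k}}{\nrm{\rr_k}^2}\,\rr_k,
\end{align*}
with $\xx_k^\natural\triangleq\xx_k$ if $\rr_k=\zero$. This is the minimum-norm refinement of Liu, Milzarek and Roosta, who proved that it turns the final iterate into $\A^\dagger\bb$ for every symmetric $\A$ \cite[Theorem~1]{LMR}. We show that it also restores exact monotonicity at every iteration.

\begin{theorem}[Monotonicity of the refined iterates]
\label{thm:refined}
For any symmetric $\A$ and $0\le j<k\le\bar g$,
\begin{align}
\label{eq:refined}
\nrm{\A\xx_j}\,\|\xx_k^\natural\|\ge\nrm{\A\xx_k}\,\|\xx_j^\natural\|.
\end{align}
Moreover, $\|\xx_k^\natural\|>\|\xx_j^\natural\|$ unless $\xx_k=\xx_j$.
\end{theorem}
\begin{proof}
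By \eqref{eq:xr}, $\xx_k^\natural=\xx_k-f_k\rr_k$. So it suffices to prove \eqref{eq:refined} for regular pairs, and we may take $j\ge1$. By \eqref{eq:norm} and \eqref{eq:update}, $\|\xx_k^\natural\|^2=N(\rho_k)$ and $\nrm{\A\xx_k}^2=\rho_0-\rho_k$. We must therefore show that $N(t)/(\rho_0-t)$ is nonincreasing on $[0,\rho_0)$.

The right-hand side of \eqref{eq:parts} shows that $N$ is continuously differentiable, with
\begin{align*}
-N'(t)=2f(t)^2+2\int_t^{\rho_0}(s-t)h^2\,ds.
\end{align*}
For almost every $s\in(t,\rho_0)$, we have $f(s)+(s-t)h(s)=\int_t^{\rho_0}h(\max\{s,v\})\,dv$. The left-hand side of \eqref{eq:parts} and the Cauchy--Schwarz inequality now give
\begin{align*}
\frac{N(t)}{\rho_0-t}\le\int_t^{\rho_0}\!\!\int_t^{\rho_0}h(\max\{s,v\})^2\,dv\,ds=2\int_t^{\rho_0}(s-t)h^2\,ds\le-N'(t).
\end{align*}
So the derivative of $N(t)/(\rho_0-t)$ is nonpositive, and \eqref{eq:refined} follows.

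For the last claim, take any pair and suppose $\xx_k\ne\xx_j$. Then $\nrm{\A\xx_k}>\nrm{\A\xx_j}$. Also $\xx_k^\natural\ne\zero$, because $\rr_k\perp\A\bb$ gives $\langle\A\bb,\xx_k^\natural\rangle=\nrm{\A\xx_k}^2>0$. By \eqref{eq:refined}, $\|\xx_j^\natural\|\le\|\xx_k^\natural\|\nrm{\A\xx_j}/\nrm{\A\xx_k}<\|\xx_k^\natural\|$.
\end{proof}

Combined with \cite[Theorem~1]{LMR}, this shows that $\|\xx_k^\natural\|$ rises monotonically to $\nrm{\A^\dagger\bb}$, even for indefinite and inconsistent problems. Any decrease of $\nrm{\xx_k}$ comes from the one-dimensional component along the residual.

\subsection{Comparison with arbitrary vectors}
\label{sec:ellipse}
So far, we have shown that a later iterate with a substantially smaller residual cannot be much shorter. A statement of this kind holds for every vector in $\real^d$, however it was computed.

\begin{theorem}[Trade-off between norm and residual]
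\label{thm:ellipse}
For any symmetric $\A$ and $1\le k\le\bar g$,
\begin{align}
\label{eq:identity}
\nrm{\xx_k}^2+\nrm{\rr_k}^2\nrm{\DD_k}_F^2=\nrm{\DD_k^\T\bb}^2.
\end{align}
If $\xx_k$ and $\rr_k$ are nonzero, then
\begin{align}
\label{eq:ellipse}
\frac{\nrm{\xx}^2}{\nrm{\xx_k}^2}+\frac{\nrm{\bb-\A\xx}^2}{\nrm{\rr_k}^2}\ge1\qquad\text{for all }\xx\in\real^d.
\end{align}
Any two positive numbers with sum one occur as the two terms of \eqref{eq:ellipse}, already for $d=2$.
\end{theorem}
\begin{proof}
For \eqref{eq:identity}, we may assume regularity. For $s\in(\rho_i,\rho_{i-1})$, the function $J\pp_i$ equals $h(s)$ on $(0,s)$ and $h$ on $(s,\infty)$. Since $J\bb=\mathbf 1_{(0,\rho_0)}$, this gives
\begin{align*}
\ip{\bb,\pp_i}=f(s)+sh(s),\qquad\nrm{\pp_i}^2=sh(s)^2+\int_s^\infty h(v)^2\,dv.
\end{align*}
Now $\dd_i=\tau_i\pp_i$, and $\tau_i^2$ is the length of $(\rho_i,\rho_{i-1})$. Summing over $i\le k$, and using \eqref{eq:parts} with $t=0$ and Fubini's theorem, we get
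\begin{align*}
\nrm{\DD_k^\T\bb}^2&=\int_{\rho_k}^\infty(f+sh)^2\,ds=\rho_kf_k^2+\int_{\rho_k}^\infty(2f^2+s^2h^2)\,ds,\\
\nrm{\DD_k}_F^2&=\int_{\rho_k}^\infty(2s-\rho_k)h^2\,ds.
\end{align*}
As $s^2=(s-\rho_k)^2+\rho_k(2s-\rho_k)$, comparison with \eqref{eq:norm} proves \eqref{eq:identity}.

For any pair and any $\xx$, the symmetry of $\A$ gives $\DD_k^\T\bb=(\A\DD_k)^\T\xx+\DD_k^\T(\bb-\A\xx)$. The columns of $\A\DD_k$ are orthonormal, so
\begin{align*}
\nrm{\DD_k^\T\bb}^2&\le\big(\nrm{\xx}+\nrm{\DD_k}_F\nrm{\bb-\A\xx}\big)^2\\
&\le\big(\nrm{\xx_k}^2+\nrm{\rr_k}^2\nrm{\DD_k}_F^2\big)\left(\frac{\nrm{\xx}^2}{\nrm{\xx_k}^2}+\frac{\nrm{\bb-\A\xx}^2}{\nrm{\rr_k}^2}\right).
\end{align*}
Together with \eqref{eq:identity}, this is \eqref{eq:ellipse}.

Finally, given $\xi,\zeta>0$ with $\xi^2+\zeta^2=1$, take
\begin{align*}
\A=\begin{bmatrix}\xi&\zeta\\\zeta&-\xi\end{bmatrix},\qquad\bb=\ee_1,\qquad\xx=\xi^2\A\bb.
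\end{align*}
Then $\A^2=\eye$, $\nrm{\xx_1}=\xi$, $\nrm{\rr_1}=\zeta$, $\nrm{\xx}=\xi^2$ and $\nrm{\bb-\A\xx}=\zeta^2$. So for $k=1$ the two terms are $\xi^2$ and $\zeta^2$.
\end{proof}

\begin{remark}
We record three consequences, for $\xx_k$ and $\rr_k$ nonzero.
\begin{itemize}
\item Each MINRES iterate solves a Tikhonov problem to within a factor of two. With $\mu=\nrm{\rr_k}^2/\nrm{\xx_k}^2$,
\begin{align*}
\nrm{\rr_k}^2+\mu\nrm{\xx_k}^2\le2\min_{\xx\in\real^d}\big(\nrm{\bb-\A\xx}^2+\mu\nrm{\xx}^2\big).
\end{align*}
\item The iterates cannot blow up while the residual stays a fixed factor above the noise level. If $\nrm{\bb-\A\hat\xx}\le\delta<\nrm{\rr_k}$, then $\nrm{\xx_k}\le\nrm{\hat\xx}(1-\delta^2/\nrm{\rr_k}^2)^{-1/2}$. With $\hat\xx=\A^\dagger\bb$, this extends Corollary~\ref{cor:solution} to inconsistent problems.
\item If $\bb\in\range(\A)$, then $\nrm{\DD_k^\T\bb}$ is the norm of the orthogonal projection of $\A^\dagger\bb$ onto $\A\K_k$. This projection is the SYMMLQ iterate \cite{PS} in that subspace. By \eqref{eq:identity}, it is never shorter than $\xx_k$.
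\end{itemize}
\end{remark}

\section{Numerical examples}
\label{sec:examples}
Both examples are in rational arithmetic and can be checked by hand.

\subsection{Monotonicity after NPC detection}
Let $\A=\diag(1,-2)$ and $\bb=(2,1)^\T$. Then $\xx_1=(1/2,1/4)^\T$ and $\xx_2=(2,-1/2)^\T$. Since $a_1=-9/4$, NPC is detected at the second iteration, and the results of \cite{LR} do not apply to it. However, $\eta_1=\eta_2=1/4$, so Theorem~\ref{thm:range} does. Indeed, for $k=0,1,2$, the values of $m(\xx_k)$ are $0,-19/16,-7/4$, those of $\ip{\bb,\xx_k}$ are $0,5/4,7/2$, and those of $\nrm{\xx_k}^2$ are $0,5/16,17/4$.

\subsection{A decrease in the norm}
The example of Fong and Saunders \cite{FS} is
\begin{align*}
\A=\begin{bmatrix}2&1&1\\1&0&1\\1&1&2\end{bmatrix},\qquad\bb=\begin{bmatrix}0\\1\\1\end{bmatrix}.
\end{align*}
Its iterates are $\xx_1=\frac27(0,1,1)^\T$, $\xx_2=\frac1{19}(2,3,5)^\T$ and $\xx_3=(0,-1,1)^\T$, and they give the following values.
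\begin{center}
\begin{tabular}{ccccccc}
\toprule
$k$&$\rho_k$&$\eta_k$&$\nrm{\xx_k}^2$&$\|\xx_k^\natural\|^2$&$\nrm{\DD_k}_F^2$&$\nrm{\DD_k^\T\bb}^2$\\
\midrule
$1$&$6/7$&$2/7$&$8/49\approx0.163$&$32/343\approx0.0933$&$1/7$&$2/7$\\
$2$&$16/19$&$-24/133$&$2/19\approx0.105$&$658/6859\approx0.0959$&$2$&$34/19$\\
$3$&$0$&$-23/38$&$2$&$2$&$17/4$&$2$\\
\bottomrule
\end{tabular}
\end{center}
The norm drops at the second iteration, where $\eta_2<0$ and the method nearly stagnates, with $\rho_2/\rho_1=56/57$. The refined norms increase, as Theorem~\ref{thm:refined} requires, and each row satisfies \eqref{eq:identity}.

\section{Conclusions}
\label{sec:conclusion}
The monotonicity of MINRES for \eqref{eq:ls} extends past the detection of nonpositive curvature. The properties found by Liu and Roosta \cite{LR} persist together exactly as long as the update directions have positive curvature. Beyond that point, the descent properties can fail by any amount. The norm, however, remains monotone up to the optimal factor $c(\theta)$, and it becomes exactly monotone once the component along the residual is removed. All of these statements assume exact arithmetic. We have not studied how they are affected by loss of orthogonality in the Lanczos process.

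\appendix
\section{Technical Lemmas}
\label{sec:appendix}
The first lemma reduces singular problems and exact stagnation to the regular case.

\begin{lemma}
\label{lem:shift}
For all sufficiently small $\varepsilon\ne0$, the pair $(\A+\varepsilon\eye,\bb)$ is regular and has grade $g$. For $k\le\bar g$, its quantities $\dd_k,\tau_k,\xx_k,\rr_k,\rho_k,a_k,\eta_k$ and $f_k$ converge to those of $(\A,\bb)$ as $\varepsilon\to0$.
\end{lemma}
\begin{proof}
The shift changes neither $\K_k$ nor $\VV_k$, and it replaces $\TT_k$ by $\TT_k+\varepsilon\eye$. So the shifted pair is regular for all but finitely many $\varepsilon$. For $k\le\bar g$, the matrix $\A\VV_k$ has full column rank. Hence the triangular factor of $(\A+\varepsilon\eye)\VV_k$ is invertible and continuous near $\varepsilon=0$. Thus $\DD_k$ is continuous at $\varepsilon=0$, and so are the other quantities, by their definitions and \eqref{eq:update}.
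\end{proof}

The second lemma supplies our extremal examples. It is in the spirit of the constructions of Krylov problems with prescribed convergence curves in \cite{GPS,HS}.

\begin{lemma}
\label{lem:realize}
Let $\rho_0>\dots>\rho_n=0$, and let $h_0=0,h_1,\dots,h_n$ be real numbers with $h_{i+1}\ne h_i$ for $0\le i<n$. There is a regular pair of order and grade $n$ whose squared residual norms are the $\rho_k$ and whose profile satisfies $-f'=h_k$ on $(\rho_k,\rho_{k-1})$. It has $a_i=1/(h_{i+1}-h_i)$, and $\A$ is congruent to $\diag(a_0,\dots,a_{n-1})$.
\end{lemma}
\begin{proof}
Define $a_i$ as stated, and put $\rr_i=\sum_{l=i+1}^n\sqrt{\rho_{l-1}-\rho_l}\,\ee_l$ for $0\le i\le n$. Then $\ip{\rr_i,\rr_l}=\min\{\rho_i,\rho_l\}$, the vectors $\rr_0,\dots,\rr_{n-1}$ form a basis of $\real^n$, and $\rr_n=\zero$. Let $\bb=\rr_0$, and let $\A$ be the symmetric matrix whose bilinear form in this basis is $\diag(a_0,\dots,a_{n-1})$. Define $\xx_k$ by the first formula in \eqref{eq:expand}. For every $i<n$,
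\begin{align*}
\ip{\rr_i,\A\xx_k}=(\rho_i-\rho_k)_+=\ip{\rr_i,\bb-\rr_k},
\end{align*}
so $\rr_k=\bb-\A\xx_k$. Induction on $k$ gives $\xx_k\in\K_k$ and $\rr_k\in\K_{k+1}$. By linear independence, $\K_k=\Span\{\rr_0,\dots,\rr_{k-1}\}$ for $k\le n$. Hence the grade is $n$ and $\rr_k\perp\A\K_k$, so the $\xx_k$ are the MINRES iterates. Each $\TT_k$ is congruent to $\diag(a_0,\dots,a_{k-1})$, so the pair is regular. Finally, $\sum_{i<k}1/a_i=h_k$.
\end{proof}

The last lemma is the Hardy-type inequality behind Theorem~\ref{thm:tanh}. We use the classical device of subtracting a solution of the Euler--Lagrange equation, which here is a Legendre function of the second kind.

\begin{lemma}
\label{lem:hardy}
Let $0<\theta<1$ and $C=1/c(\theta)$, and let $\Phi$ be as in \eqref{eq:Phi}. Then $\Phi(y)\ge0$ for every Lipschitz function $y$ on $[1,\infty)$ with $y=O(s^{-2})$ and $y'=O(s^{-3})$ at infinity. Equality holds for a smooth function $Y$ of this class that is positive, strictly decreasing and strictly convex.
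\end{lemma}
\begin{proof}
Note that $C>1$. Substitute
\begin{align*}
u=C+\frac{C^2-1}{C(1-\theta)}(s-1),\qquad z(u)=y(s).
\end{align*}
Expanding both sides in powers of $s-1$ shows that
\begin{align*}
C^2(s-\theta)^2-(s-1)^2=\frac{C^2(1-\theta)^2}{C^2-1}(u^2-1).
\end{align*}
Therefore $\Phi(y)=C(1-\theta)\big(E(z,z)-\kappa z(C)^2\big)$, where
\begin{align*}
E(z,w)\triangleq\int_C^\infty\big((u^2-1)z'w'+2zw\big)\,du,\qquad\kappa\triangleq\frac1{C(1-\theta)}-C.
\end{align*}
Consider the function
\begin{align*}
Q(u)\triangleq u\artanh(1/u)-1=\sum_{n\ge1}\frac{u^{-2n}}{2n+1},\qquad u>1.
\end{align*}
The series shows that $Q$ is positive, strictly decreasing and strictly convex, with $Q=O(u^{-2})$ and $Q'=O(u^{-3})$. Differentiating gives
\begin{align*}
(u^2-1)Q'=(u^2-1)\artanh(1/u)-u,\qquad\big((u^2-1)Q'\big)'=2Q.
\end{align*}
Definition~\ref{def:c} says that $C\artanh(1/C)=1/\theta$. It follows that $Q(C)=(1-\theta)/\theta$ and
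\begin{align*}
-(C^2-1)Q'(C)=C-\frac{C^2-1}{\theta C}=\kappa Q(C).
\end{align*}
Integration by parts now yields $E(Q,w)=\kappa Q(C)w(C)$ for both $w=z$ and $w=Q$, as the boundary terms at infinity vanish. With $\lambda=z(C)/Q(C)$, we conclude that
\begin{align*}
E(z,z)-\kappa z(C)^2=E(z-\lambda Q,z-\lambda Q)\ge0.
\end{align*}
Equality holds for $z=Q$, that is, for $Y(s)=Q(u(s))$.
\end{proof}

\end{document}
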